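\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Lib}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The cost of precision for smooth control-affine problems with few inputs: a state--costate mesh and conditional lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much computation is needed to solve an optimal control problem globally to accuracy $\eps$. The system is control-affine with $n$ states and a fixed number of bounded inputs, the data are smooth and the horizon is bounded. By meshing a combination of the state and the costate, we compute the value function on a ball, together with $\eps$-optimal controls, in time $\eps^{-n/2-O(n/\log n)}$. Nothing is assumed on the optimal trajectories or on the differentiability of the value function. The controllable domain is computed in time $\eps^{-n-O(n/\log n)}$. Under the Strong Exponential Time Hypothesis, no algorithm can bring these exponents below $(n-3)/2$ and $n-3$, even for one input, one initial state and uniformly analytic polynomial data. Under that hypothesis, the exponent of the curse of dimensionality is therefore asymptotic to $n/2$ for the optimal cost and to $n$ for controllability.
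\end{abstract}

\section{Introduction}

Orbit transfers, flight planning and robotics lead to optimal control problems with few inputs and many state variables. Dynamic programming \cite{Bellman} and the maximum principle \cite{Pontryagin} describe their solutions, but neither tells how much computation a globally optimal solution requires.

We study this question for the system
\begin{equation}\label{sys}
\dot X=f_0(X)+\sum_{i=1}^m u_if_i(X),\qquad X(0)=X_0\in\R^n,
\end{equation}
whose measurable controls take values in a fixed rational polytope $\U_m\subset\R^m$. Two problems are attached to it.

\medskip\noindent
$(\mathcal P_V)$ \emph{Compute within $\eps$ the infimum $V(X_0)$ of the cost $J(X_0,u)=\varphi(X(1))$.}

\smallskip\noindent
$(\mathcal P_C)$ \emph{Compute within $\eps$ the distance from $X_0$ to the controllable domain $\C$, the set of points that can be steered to $0$ in time at most $1$.}

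\medskip\noindent
A running cost that is affine in $u$ becomes a terminal cost after adding one coordinate.

A first family of methods solves the Bellman equation on a mesh of size $h$, with about $h^{-n}$ nodes. The function $V$ has kinks in general, and the uniform error bounds known to us that allow for kinks are at best of first order in $h$. They are $O(\sqrt h)$ for monotone differences \cite{CL}. They contain a term $h/\tau$, where $\tau$ is the time step, for semi-Lagrangian schemes of high order in time \cite{FF} and for max-plus finite elements \cite{AGL}. This leads to at least $\eps^{-n}$ nodes, although $\eps^{-n/2}$ quadratic functions are enough to represent $V$ \cite{GMQ}.

A second family applies shooting to the state and costate equations. It is fast, but it is local, and it needs the structure of the optimal control in advance. Multilevel methods can be both global and fast, under further assumptions on the value function \cite{AGLiu}.

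Dumas and Rondepierre \cite{DR} asked for a compromise between the two families, one that would reach good precision in high dimension without prior knowledge of the optimal trajectory. They replace the dynamics by an affine interpolant on a simplicial mesh, build the cells only when they are needed, and suggest combining this with shooting.

We determine how far such a compromise can go in the worst case. Let $\omega_V$ and $\omega_C$ be the best exponents $\omega$ for which the two problems can be solved in time of order $\eps^{-\omega}$, for uniformly analytic polynomial data (Definition \ref{def:exp}). For fixed $m\ge1$ and $n\ge4$ we prove
\begin{equation}\label{main}
\frac{n-3}{2}\le\omega_V\le\frac n2+O\Big(\frac n{\log n}\Big),
\qquad
n-3\le\omega_C\le n+O\Big(\frac n{\log n}\Big).
\end{equation}
The upper bounds are unconditional and hold for smooth data. They produce the whole value function on a ball and the whole controllable domain. The lower bounds assume the Strong Exponential Time Hypothesis (SETH), and concern a single initial state. To leading order in the exponent, one initial state is then as expensive as all of them. These are statements about exponents: the lower order terms are large, and we claim no practical efficiency in small dimension.

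Several ingredients come from earlier work. Long time steps based on iterated integrals of the control are used in \cite{GK}, and the upper bound for $\omega_C$ is a direct application of this idea on a fixed grid, as in \cite{BR}. Envelopes of paraboloids are the basis of max-plus methods \cite{FM,AGL}, and gradients are carried along characteristics in \cite{NRS}. The new algorithmic step is Lemma \ref{lem:mesh}, which gives a spatial error $h^2/\tau$ across kinks at a cost linear in the number of candidates. Classical lower bounds count evaluations of data of finite smoothness \cite{NY,CT}, and cannot give a positive exponent for analytic data. NP-completeness is known for discrete-time piecewise affine systems \cite{BBGP}. Our lower bounds rest on a theorem of Abboud, Bringmann, Hermelin and Shabtay on Subset Sum \cite{ABHS}. The difficulty is to encode that problem in uniformly analytic dynamics without losing in the exponent.

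Section \ref{sec:lib} replaces the controls by a finite library and treats the controllable domain. Section \ref{sec:value} presents the state--costate mesh and the computation of $V$. Section \ref{sec:lower} proves the lower bounds and applies them to the hybrid model of \cite{DR}.

\section{Finite approximation of the set of controls}\label{sec:lib}

Optimal controls may chatter, so they cannot be assumed to be nearly polynomial on a time step. In this section we build a finite set of controls that reproduces the effect of every measurable control to high order.

\subsection{Assumptions and notation}

In Sections \ref{sec:lib} and \ref{sec:value} we fix $k\ge2$ and assume:
\begin{itemize}
\item[$(A_k)$] \emph{The functions $f_0,\dots,f_m,\varphi$ are of class $C^k$ on $\R^n$. They are bounded by a known constant, together with their derivatives up to order $k$. Their values and first derivatives can be computed in time polynomial in the number of bits required.}
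\end{itemize}
Time is counted in bit operations on a random access machine. The Euclidean norm is written $|\cdot|$. Constants may depend on $n,m,k,\U_m$, on the bound in $(A_k)$ and on the region considered, but not on $\tau$, $h$ or $\eps$. The notation $\widetilde O$ also hides logarithmic factors.

The time step $\tau$ is small, $1/\tau$ is an integer, and
\[
\delta=\tau^k,\qquad \eta=\tau^{k+1},\qquad D=\sum_{j=1}^k(m+1)^j\le2(m+1)^k-2 .
\]
Let $\mathbb P\subset\R^{m+1}$ be a fixed rational polytope. For a measurable $v:[0,1]\to\mathbb P$, let $\Phi_v$ be the time-one map of $\dot X=\tau\sum_{i=0}^mv_i(t)f_i(X)$. It is a diffeomorphism, and the variational equations give a constant $c$ such that
\begin{equation}\label{flow}
|\Phi_v-\mathrm{id}|,\quad|D\Phi_v-I|,\quad|D^2\Phi_v|\ \le\ c\tau\ \le\ \tfrac12 .
\end{equation}

\subsection{Construction of the library}

\begin{lemma}\label{lem:lib}
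In time $\widetilde O(\delta^{-3D-1})$ one can compute a set $\Lib$ of $O(\delta^{-2D})$ controls $[0,1]\to\mathbb P$, constant on consecutive intervals of length $\delta$, with the following property. For every measurable $v:[0,1]\to\mathbb P$ there is $v'\in\Lib$ such that $\sup|\Phi_v-\Phi_{v'}|\le C\eta$.
\end{lemma}

\begin{proof}
For words $w$ in the letters $0,\dots,m$, define
\[
S_\emptyset=1,\quad S_{wi}(t)=\int_0^tS_wv_i,\qquad F_\emptyset=\mathrm{id},\quad F_{iw}=DF_w\,f_i .
\]
Iterating the integral form of the equation gives the Chen--Fliess expansion
\[
\Phi_v(x)=\sum_{|w|\le k}\tau^{|w|}S_w(1)F_w(x)+O(\tau^{k+1}),
\]
uniformly in $x$ and $v$. It is therefore enough to approximate within $O(\delta)$ the vector $S(1)=(S_w(1))_{1\le|w|\le k}\in\R^D$.

The curve $S$ stays in a fixed bounded set and solves $\dot S=G(S)v$ with $G$ affine. Over an interval of length $\delta$, the flow of this equation is $(1+C\delta)$-Lipschitz. Replacing $v$ there by a constant within $O(\delta)$ of its mean moves the endpoint by $O(\delta^2)$.

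Take an $O(\delta)$-net of $\mathbb P$ made of $O(\delta^{-m-1})$ rational points with a common denominator $O(1/\delta)$. Treat the $1/\delta$ intervals in turn. Extend each control kept so far by each point of the net, then keep one control for each cube of side $\delta^2$ in $\R^D$ that is reached. The covering error satisfies $e_{j+1}\le(1+C\delta)e_j+C\delta^2$, so it ends at $O(\delta)$. The values of $S$ are rationals with $O(\log(1/\delta))$ bits, and controls are stored by pointers. There are $O(\delta^{-1-2D-(m+1)})$ extensions, and $m+1\le D$.
\end{proof}

For $v\in\Lib$, the Euler scheme with $O(1/\delta)$ steps computes $\Phi_v(x)$, $\Phi_v^{-1}(x)$ and $D\Phi_v(x)$ within any fixed fraction of $\eta$.

\subsection{Computation of the controllable domain}

\begin{proposition}\label{prop:C}
Under $(A_k)$, a finite set within Hausdorff distance $\eps$ of $\C$ can be computed in time $O\big(\eps^{-n(1+1/k)-6(m+1)^k}\big)$.
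\end{proposition}

\begin{proof}
Take $\mathbb P=-\conv\big(\{0\}\cup(\{1\}\times\U_m)\big)$. Let $\C_0=\{0\}$ and $\C_{j+1}=\bigcup_v\Phi_v(\C_j)$. Reversing and reparametrizing time shows that $\C=\C_{1/\tau}$.

Run the same recursion with $v\in\Lib$, rounding each computed point to $\eta\Z^n$. By Lemma \ref{lem:lib} and (\ref{flow}), the Hausdorff error satisfies $d_{j+1}\le(1+c\tau)d_j+C\eta$, so it ends at $O(\delta)$. Each computed set has $O(\eta^{-n})$ points. Including the library, the time is $O(\eta^{-n}\delta^{-3D-2})$. Choose $\delta$ comparable to $\eps$ and note that $3D+2\le6(m+1)^k$.
\end{proof}

The same argument would give the exponent $n(1+1/k)$ for the value function. The next section halves it.

\section{Approximation of the value function on a state--costate mesh}\label{sec:value}

The algorithm handles triples $\xi=(x,\lambda,a)$ made of a state, a costate and a cost. For $\mu>0$, a triple defines the paraboloid
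\[
q^\mu_\xi(y)=a+\lambda\cdot(y-x)+\mu|y-x|^2 .
\]
We use two curvatures at once. The paraboloid $q_\xi^\mu$ will lie above the cost of an actual control. The steeper paraboloid $q^{\mu+1}_\xi$ will be used to compare triples. We first show how to discard triples, then how to move them backward in time.

\subsection{Reduction on an implicit simplicial mesh}

The variable that we mesh is
\[
z(\xi)=x-\frac{\lambda}{2(\mu+1)},
\]
the point where $q_\xi^{\mu+1}$ is smallest. As in \cite{DR}, we use the Freudenthal triangulation \cite{Freudenthal} with vertices $h\Z^n$. Its simplices have diameter $\sqrt n\,h$, and a simplex containing a given point is found by sorting $n$ numbers.

Sliding a triple by a vector $e$ gives the triple
\[
\xi_e=\big(x+e,\ \lambda+2\mu e,\ a+\lambda\cdot e+\mu|e|^2\big).
\]
Expanding the squares shows that
\begin{equation}\label{slide}
q^\mu_{\xi_e}=q^\mu_\xi,\qquad
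q^{\mu+1}_{\xi_e}(y)=q_\xi^\mu(y)+|y-x-e|^2,\qquad
z(\xi_e)=z(\xi)+\frac e{\mu+1}.
\end{equation}

The \emph{reduction} of a finite set $\Xi$ of triples is defined in two steps.
\begin{enumerate}
\item For each $\xi\in\Xi$, find a simplex containing $z(\xi)$, with vertices $z_0,\dots,z_n$. Send to $z_i$ the triple $\xi_{e_i}$, where $e_i=(\mu+1)(z_i-z(\xi))$.
\item At each vertex that received a triple, keep one for which $a-|\lambda|^2/(4(\mu+1))$ is least.
\end{enumerate}

\begin{lemma}\label{lem:mesh}
The reduction $\Xi'$ of $\Xi$ satisfies, on all of $\R^n$,
\[
\min_{\xi\in\Xi'}q_\xi^{\mu+1}\le\min_{\xi\in\Xi}q_\xi^{\mu+1}+n(\mu+1)^2h^2 .
\]
\end{lemma}

\begin{proof}
Let $\xi\in\Xi$, and let $\theta_i$ be the barycentric coordinates of $z(\xi)$ in its simplex. Then $\sum\theta_ie_i=0$, so (\ref{slide}) gives
\[
\min_iq^{\mu+1}_{\xi_{e_i}}\le\sum_i\theta_i\,q^{\mu+1}_{\xi_{e_i}}
=q_\xi^{\mu+1}+\sum_i\theta_i|e_i|^2\le q_\xi^{\mu+1}+n(\mu+1)^2h^2 .
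\]
Moreover, every triple satisfies
\[
q_\xi^{\mu+1}(y)=(\mu+1)|y-z(\xi)|^2+a-\frac{|\lambda|^2}{4(\mu+1)} .
\]
Since $z(\xi_{e_i})=z_i$, the paraboloids sent to one vertex differ by constants. The second step keeps the lowest of them and so loses nothing.
\end{proof}

\subsection{Backward transport of triples}

From now on $\mathbb P=\{1\}\times\U_m$. Put $\Lambda=e^c(\sup|\nabla\varphi|+3)$.

\begin{lemma}\label{lem:transport}
There is a constant $c_1$, depending only on $c$ and $\Lambda$, with the following property. Let $\Phi=\Phi_v$, $\mu\ge1$ and $|\lambda|\le\Lambda$. Let $x'$ and $\lambda'$ be within $\eta$ of $\hat x=\Phi^{-1}(x)$ and $\hat\lambda=D\Phi(\hat x)^\top\lambda$. Then for all $y\in\R^n$,
\[
\big|q^\mu_{(x,\lambda,a)}(\Phi(y))-q^\mu_{(x',\lambda',a)}(y)\big|\le c_1\mu\big(\tau|y-x'|^2+\eta\big).
\]
\end{lemma}

\begin{proof}
By (\ref{flow}),
\begin{align*}
\big|\lambda\cdot(\Phi(y)-x)-\hat\lambda\cdot(y-\hat x)\big|&\le\Lambda c\tau|y-\hat x|^2,\\
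\big||\Phi(y)-x|^2-|y-\hat x|^2\big|&\le3c\tau|y-\hat x|^2 .
\end{align*}
Replacing $(\hat x,\hat\lambda)$ by $(x',\lambda')$ changes the paraboloid by at most $C\mu\eta(1+|y-x'|)$. We conclude with the inequalities $|y-\hat x|^2\le2|y-x'|^2+2\eta^2$ and $\eta|y-x'|\le\eta+\tau|y-x'|^2$.
\end{proof}

Let $\mu_0\ge1+\sup|D^2\varphi|$ be an integer, and let $\mu_{j+1}$ be $(1+c_1\tau)\mu_j$ rounded up to a multiple of $\tau$. For $j\le1/\tau$ these numbers are bounded independently of $\tau$, and $\mu_{j+1}-\mu_j=O(\tau)$.

At stage $j$, the \emph{transport} of $(x,\lambda,a)$ by $v\in\Lib$ is the triple $(x',\lambda',a')$. Here $x'$ and $\lambda'$ are as in Lemma \ref{lem:transport}, with $O(\log(1/\tau))$ bits, and $a'$ is $a+c_1\mu_j\eta$ rounded up to a multiple of $\eta$.

\subsection{The algorithm and its error}

Fix $R>0$, and let $B_j$ be the closed ball of centre $0$ and radius $R+c(1-j\tau)$. By (\ref{flow}), $\Phi_v(B_{j+1})\subset B_j$.

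\begin{algorithm}[htbp]
\caption{Value function on a state--costate mesh}\label{algo}
\begin{algorithmic}[1]
\REQUIRE the steps $\tau$ and $h$, the library $\Lib$.
\STATE For each $x\in h\Z^n$ within $\sqrt n\,h$ of $B_0$, put in $\Xi_0$ a triple $(x,\lambda,a)$ with $|\lambda-\nabla\varphi(x)|\le\eta$ and $\eta\le a-\varphi(x)\le3\eta$. It carries the empty control.
\FOR{$j=0,\dots,1/\tau-1$}
\STATE Transport each $\xi\in\Xi_j$ by each $v\in\Lib$. The new triple carries $v$, rescaled to duration $\tau$, followed by the control of $\xi$.
\STATE Let $\Xi_{j+1}$ be the reduction of these triples with $\mu=\mu_{j+1}$. A triple keeps its control when it slides.
\ENDFOR
\STATE Return the paraboloids $q_\xi^{\mu_{1/\tau}+1}$, $\xi\in\Xi_{1/\tau}$, with their controls.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Assume $(A_k)$. For $\tau$ small enough and $h\le\tau^{3/2}$, Algorithm \ref{algo} returns $O(h^{-n})$ paraboloids. Let $W$ be their minimum. If $|X_0|\le R$ and $u$ is the control of a paraboloid that attains $W(X_0)$, then
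\[
V(X_0)\le J(X_0,u)\le W(X_0)\le V(X_0)+C\Big(\tau^k+\frac{h^2}\tau\Big).
\]
Accuracy $\eps$ is reached with $O\big(\eps^{-\frac n2(1+\frac1k)}\big)$ paraboloids, in time $O\big(\eps^{-\frac n2(1+\frac1k)-6(m+1)^k}\big)$.
\end{theorem}

\begin{proof}
\emph{Size.} A reduction moves $x$ and $\lambda$ by $O(h)$, which is at most $\tau$ when $\tau$ is small. One stage thus turns a bound $\rho$ on $|\lambda|$ into $(1+c\tau)\rho+2\tau$. Hence $|\lambda|\le\Lambda$ throughout, and Lemma \ref{lem:transport} applies. One stage moves $x$ by $O(\tau)$. So the points $z(\xi)$ stay in a fixed bounded set, and each $\Xi_j$ has $O(h^{-n})$ elements.

\emph{The paraboloids bound actual costs.} Let $V_j$ be the value function for the horizon $j\tau$. For $\xi\in\Xi_j$, let $J_\xi(y)$ be the cost of its control started at $y$. We claim that
\begin{equation}\label{sound}
V_j\le J_\xi\le q_\xi^{\mu_j}\quad\text{on }\R^n .
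\end{equation}
For $j=0$ this follows from Taylor's formula and $\eta|y-x|\le\eta+\eta|y-x|^2$. If $\xi'$ is the transport of $\xi$ by $v$, Lemma \ref{lem:transport} and the choice of $a'$ and $\mu_{j+1}$ give
\[
J_{\xi'}=J_\xi\circ\Phi_v\le q_\xi^{\mu_j}\circ\Phi_v\le q_{\xi'}^{\mu_{j+1}} .
\]
By (\ref{slide}), sliding does not change the last function. This proves (\ref{sound}), and with it the first two inequalities of the theorem.

\emph{Propagation of the error.} Put
\[
W_j=\min_{\xi\in\Xi_j}q_\xi^{\mu_j+1},\qquad E_j=\sup_{B_j}\,(W_j-V_j).
\]
Using the nearest grid point gives $E_0=O(h^2+\eta)$.

Let $y\in B_{j+1}$. The functions $V_j$ are uniformly Lipschitz and $V_{j+1}=\inf_vV_j\circ\Phi_v$. Lemma \ref{lem:lib} therefore provides $v\in\Lib$ such that the point $y^+=\Phi_v(y)\in B_j$ satisfies
\[
V_j(y^+)\le V_{j+1}(y)+C\eta .
\]
Let $\xi=(x,\lambda,a)\in\Xi_j$ attain $W_j(y^+)$. The gap between the two curvatures forces $x$ to be close to $y^+$. Indeed, by (\ref{sound}),
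\[
|y^+-x|^2=q_\xi^{\mu_j+1}(y^+)-q_\xi^{\mu_j}(y^+)\le W_j(y^+)-V_j(y^+)\le E_j .
\]
The transport $\xi'$ of $\xi$ by $v$ then has $|y-x'|^2\le C(E_j+\eta)$. Lemma \ref{lem:transport} with $\mu=\mu_j+1$ yields
\begin{align*}
q_{\xi'}^{\mu_{j+1}+1}(y)&\le W_j(y^+)+C\tau|y-x'|^2+C\eta\\
&\le V_{j+1}(y)+(1+C\tau)E_j+C\eta .
\end{align*}
By Lemma \ref{lem:mesh} we obtain $E_{j+1}\le(1+C\tau)E_j+C(\eta+h^2)$. Hence $E_{1/\tau}\le C(\eta+h^2)/\tau$, which is the last inequality.

\emph{Time.} Take $1/h=\lceil\eta^{-1/2}\rceil$, which is allowed because $k\ge2$, and take $\delta$ comparable to $\eps$. All numbers have $O(\log(1/\eps))$ bits. Each of the $1/\tau$ stages makes $O(h^{-n}\delta^{-2D})$ transports of cost $\widetilde O(1/\delta)$, and the reduction costs $\widetilde O(1)$ per triple. Including the library, the time is $O(h^{-n}\delta^{-3D-2})$.
\end{proof}

In terms of the mesh size, the error is $O(h^{2k/(k+1)})$. For $C^\infty$ data the order is thus arbitrarily close to two, for every $n$ and $m$. We now show that, under SETH and as $n$ grows, no algorithm obtains a higher order from the same amount of work.

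\section{Lower bounds for uniformly analytic problems}\label{sec:lower}

We first define the class of problems. We then write a subset sum problem as a problem on functions of time, and realize it by a system of the class with a single input.

\subsection{Normalized problems and their exponents}

For a polynomial $P=\sum c_\alpha X^\alpha$, put $\|P\|=\sum|c_\alpha|4^{|\alpha|}$. This norm is submultiplicative and bounds $P$ on the complex polydisc of radius $4$.

\begin{definition}\label{def:exp}
Data $(f_0,\dots,f_m,\varphi,X_0)$ are \emph{normalized} if the $f_i$ and $\varphi$ are rational polynomials, $X_0\in[-1,1]^n$ is rational, $\U_m=[-1,1]^m$, and
\[
\|\varphi\|\le1,\qquad\sum_{i=0}^m\|f_{i,j}\|\le1\quad\text{for each coordinate }j .
\]
Let $\ell$ be the length of the data, the polynomials being written densely. The exponent $\omega_V(n,m)$ is the infimum of the $\omega\ge 0$ for which some algorithm solves $(\mathcal P_V)$ for all normalized data and all $\eps\in(0,1)$ in time $\ell^{O(1)}\eps^{-\omega}$. The implied constants may depend on $n$, $m$ and $\omega$. The exponent $\omega_C(n,m)$ is defined in the same way for $(\mathcal P_C)$.
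\end{definition}

Trajectories of duration at most $1$ from $[-1,1]^n$, forward or backward, stay in $[-2,2]^n$. On $[-3,3]^n$, the derivatives of normalized data are bounded by constants that depend only on $n$ and on their order.

SETH \cite{IP} states that for every $\beta>0$ there is $r$ such that $r$-SAT with $N$ variables cannot be solved in time $O(2^{(1-\beta)N})$. Subset Sum asks whether some of $N$ given positive integers add up to a given target $T$. We use the following published result.

\begin{theorem}[\cite{ABHS}]\label{thm:abhs}
Assume SETH. For every $\beta>0$ there is $\beta'>0$ such that Subset Sum cannot be solved in time $O(T^{1-\beta}2^{\beta'N})$.
\end{theorem}

Fix $d\ge1$ and a constant $C_0$. We encode the following vector form of that problem.

\medskip\noindent
$(\mathcal P_S)$ \emph{Given $N\le C_0L$ vectors $\alpha_i\in2^{-L}\Z^d\cap[0,1]^d$ and $\gamma\in2^{-L}\Z^d\cap[-N,N]^d$, decide whether $\sum\sigma_i\alpha_i=\gamma$ for some signs $\sigma_i=\pm1$.}

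\medskip\noindent
Throughout, $L$ is large in terms of $d$ and $C_0$. Only finitely many instances are excluded by this.

\subsection{Signed sums as integrals}

Let $g(s)=\sin(N\pi s)$, and cut $[-1,0]$ into the intervals $I_i=[-\frac iN,-\frac{i-1}N]$. We look for a function $w(s)=\sum_{j=0}^{N-1}w_j\cos(j\pi s)$, with $w_j\in\R^d$, such that
\begin{equation}\label{weights}
\int_{I_i}w\,|g|^5\,ds=\alpha_i,\qquad i=1,\dots,N .
\end{equation}
By symmetry about the midpoint of $I_i$,
\[
\int_{I_i}\cos(j\pi s)\,|g|^5\,ds=\rho_j\cos\frac{j\pi(i-\frac12)}N,
\]
where
\[
\rho_j=\int_{-1/(2N)}^{1/(2N)}\cos(j\pi t)\cos^5(N\pi t)\,dt
\ge\int_{-1/(2N)}^{1/(2N)}\cos^6(N\pi t)\,dt=\frac5{16N}.
\]
The $N$ vectors $\big(\cos(j\pi(i-\frac12)/N)\big)_{i}$ are orthogonal, with squared length $N$ for $j=0$ and $N/2$ otherwise. So (\ref{weights}) has a unique solution, and $\rho_j|w_j|_\infty\le2$. In particular $\sum_j|w_j|_\infty\le7N^2$.

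To a function $b:[-1,0]\to\R$ we attach a penalty and a vector:
\[
\Pi(b)=\int_{-1}^0(b^2-g^2)^2\,ds,\qquad
\Sigma(b)=\frac12\int_{-1}^0w\,g^2\,b\,(3g^2-b^2)\,ds .
\]
If $b=\sigma_i|g|$ on each $I_i$, then $\Pi(b)=0$ and $\Sigma(b)=\sum\sigma_i\alpha_i$. The cubic in $\Sigma$ is chosen so that the converse holds with an error linear in the penalty.

\begin{lemma}\label{lem:round}
If $b$ is $M$-Lipschitz with $M\ge N\pi$, there are signs $\sigma_i$ such that
\[
\Big|\Sigma(b)-\sum_i\sigma_i\alpha_i\Big|_\infty\le7N^2(1+32M)\,\Pi(b).
\]
\end{lemma}

\begin{proof}
With the convention $\sgn0=1$, we have the identity
\[
\tfrac12b(3g^2-b^2)=\sgn(b)\Big[|g|^3-\tfrac12(|b|-|g|)^2(|b|+2|g|)\Big].
\]
Since $g^2\le|b|+|g|$, it implies
\begin{equation}\label{flat}
\big|\tfrac12g^2b(3g^2-b^2)-\sgn(b)|g|^5\big|\le(b^2-g^2)^2 .
\end{equation}

Suppose that $b(s_0)=0$, and let $\zeta=|g(s_0)|$. On an interval of length $\zeta/(4M)$ adjacent to $s_0$ we have $|b|\le\zeta/4$ and $|g|\ge3\zeta/4$, so $(b^2-g^2)^2\ge\zeta^4/4$. Hence $|g(s_0)|^5\le16M\,\Pi(b)$.

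Let $\sigma_i$ be the sign of $b$ at the midpoint of $I_i$. If $s\in I_i$ and $\sgn b(s)\ne\sigma_i$, then $b$ has a zero $s_0$ between $s$ and that midpoint. As $|g|$ increases towards the midpoint, $|g(s)|^5\le16M\,\Pi(b)$. Therefore
\[
|\sgn(b)-\sigma_i|\,|g|^5\le32M\,\Pi(b)\quad\text{on }I_i .
\]
Multiply this inequality and (\ref{flat}) by $|w|_\infty\le7N^2$, integrate, and use (\ref{weights}).
\end{proof}

\subsection{Realization with a single input}

The functions $g$ and $w$ cannot be used as coefficients directly. Their size in a complex neighbourhood is exponential in $N$, so normalizing them would cost a large power of $2^{-L}$ and ruin the exponent. We let the control produce most of the oscillation instead. It has to keep a variable $y$ close to the graph of a Chebyshev polynomial $T_K$, and the small deviation from that graph plays the part of $b$.

Let $K$ be an odd integer in $[L^{0.6},L^{0.6}+2]$, and put
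\[
\kappa=2^{-\lceil L^{0.9}\rceil},\qquad\nu=2^{-\lceil L^{0.95}\rceil}.
\]

\begin{lemma}\label{lem:lift}
Let $F$ be $g$ or a component of $w$. In time polynomial in $L$ one can compute a rational polynomial $\widetilde F(s,y)$, of degree less than $K$ in $y$, such that $\|\widetilde F\|\le2^{O(L^{0.8})}$ and
\[
|\widetilde F(s,y)-F(s)|\le2^{-4L}\qquad\text{if }|s|\le1\text{ and }|y-T_K(s)|\le3\kappa .
\]
\end{lemma}

The proof is in Appendix \ref{app}. It writes a polynomial of degree less than $K^2$ in base $T_K$.

The state is $X=(s,Y,p,x)\in\R^3\times\R^d$, so that $n=d+3$. We abbreviate $y=2K^2Y$ and $b=(y-T_K(s))/\kappa$. The system is
\begin{equation}\label{hard}
\dot s=1,\qquad\dot Y=u,\qquad
\dot p=\nu\,(b^2-\tilde g^2)^2,\qquad
\dot x=\frac\nu2\,\tilde w\,\tilde g^2\,b\,(3\tilde g^2-b^2),
\end{equation}
with $|u|\le1$ and
\[
X_0=\Big(-1,\,-\frac1{2K^2},\,0,\,-\nu\gamma\Big),\qquad\varphi=\frac{p+|x|^2}{16n}.
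\]
Substituting $y=2K^2Y$ multiplies the norms of Lemma \ref{lem:lift} by at most $(2K^2)^K$, and $\|b\|\le2^{O(K)}/\kappa$. The polynomials in $(s,Y)$ that multiply $\nu$ thus have norm $2^{O(L^{0.9})}\le1/\nu$. So these data are normalized, and they are computed in time polynomial in $L$.

\begin{proposition}\label{prop:gap}
Put $\Delta=\nu^22^{-L}=2^{-L-o(L)}$. There is a constant $C$, depending only on $d$, such that:
\begin{itemize}
\item[i.] if $(\mathcal P_S)$ has a solution, then $V(X_0)\le C2^{-3L}$ and $\dist(X_0,\C)\le C2^{-3L}$;
\item[ii.] otherwise, $V(X_0)\ge\Delta^2/C$ and $\dist(X_0,\C)\ge\Delta/C$.
\end{itemize}
\end{proposition}

\begin{proof}
Along a trajectory from $X_0$, regard $b$ as a function of $s\in[-1,0]$. It vanishes at $s=-1$. Since $|T_K'|\le K^2$, it is $M$-Lipschitz with $M=3K^2/\kappa$. Let $p_1\ge0$ and $x_1$ be the values of $p$ and $x$ at time $1$. If $|b|\le3$ throughout, Lemma \ref{lem:lift} gives
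\begin{equation}\label{end}
\frac{p_1}\nu=\Pi(b)+O(N^22^{-4L}),\qquad
\frac{x_1}\nu=\Sigma(b)-\gamma+O(N^22^{-4L}).
\end{equation}

\emph{i.} Let $(\sigma_i)$ be a solution and take $b=\sigma_i|g|$ on $I_i$. The corresponding control is admissible, because $|\dot y|\le K^2+\kappa N\pi\le2K^2$. At time $1$ we have $s=Y=0$, since $T_K(0)=g(0)=0$. By (\ref{end}), $|X(1)|\le2^{-3L}$, which bounds $V(X_0)$. Running the same control backward from $0$ gives a point of $\C$. By Gronwall's lemma this point is within $C2^{-3L}$ of $X_0$.

\emph{ii.} We first show that every control satisfies
\begin{equation}\label{far}
\max(p_1,|x_1|_\infty)\ge\Delta .
\end{equation}
If $|b|$ reaches $3$, then $2\le|b|\le3$ during a time at least $1/M$. There $|\tilde g|\le1+2^{-4L}$, so $p_1\ge\nu/M\ge\Delta$.

Suppose now that $|b|<3$ throughout and that (\ref{far}) fails. By (\ref{end}), both $\Pi(b)$ and $|\Sigma(b)-\gamma|_\infty$ are at most $2\nu2^{-L}$. Lemma \ref{lem:round} provides signs with
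\[
\Big|\sum_i\sigma_i\alpha_i-\gamma\Big|_\infty\le2\nu\big(1+7N^2(1+32M)\big)2^{-L}<2^{-L},
\]
because $M=2^{O(L^{0.9})}$. The vector on the left lies in $2^{-L}\Z^d$, so it is zero. This contradicts the hypothesis, and (\ref{far}) is proved.

Inequality (\ref{far}) gives $V(X_0)\ge\Delta^2/(16n)$. Finally, let $X'\in\C$ be at distance $\rho$ from $X_0$. Since $\dot s=1$, a control steering $X'$ to $0$ lasts at least $1-\rho$. Extend it by zero to $[0,1]$ and apply it from $X_0$. By Gronwall's lemma $|X(1)|\le C\rho$, and (\ref{far}) gives $\rho\ge\Delta/C$.
\end{proof}

\subsection{The two exponents}

\begin{theorem}\label{thm:main}
For all $n,m\ge1$ and $k\ge2$,
\[
\omega_V(n,m)\le\frac n2\Big(1+\frac1k\Big)+6(m+1)^k,\qquad
\omega_C(n,m)\le n\Big(1+\frac1k\Big)+6(m+1)^k .
\]
If SETH holds, then for all $n\ge4$ and $m\ge1$,
\[
\omega_V(n,m)\ge\frac{n-3}2,\qquad\omega_C(n,m)\ge n-3 .
\]
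Under SETH and for fixed $m$, we therefore have (\ref{main}), so that $\omega_V/n\to1/2$ and $\omega_C/n\to1$.
\end{theorem}

\begin{proof}
Multiply normalized data by a fixed piecewise polynomial function of class $C^k$, equal to $1$ on $[-2,2]^n$ and to $0$ outside $[-3,3]^n$. This changes neither $V(X_0)$ nor $\C$. Assumption $(A_k)$ then holds with a uniform bound, each evaluation costing a further factor $\ell^{O(1)}$. The upper bounds follow from Theorem \ref{thm:upper} and Proposition \ref{prop:C}. For large $n$, the choice $k=\lfloor\log n/(2\log(m+1))\rfloor$ gives those of (\ref{main}).

For the lower bounds it is enough to treat $m=1$, since the other fields may be taken to be zero. Put $d=n-3$ and suppose that $\omega_V<d/2$ or $\omega_C<d$. By Proposition \ref{prop:gap}, problem $(\mathcal P_S)$ is decided by solving $(\mathcal P_V)$ with $\eps=2^{-2L-o(L)}$, or $(\mathcal P_C)$ with $\eps=2^{-L-o(L)}$. So there is $\beta\in(0,1/2)$, independent of $C_0$, such that $(\mathcal P_S)$ is decided in time $O(2^{(1-2\beta)dL})$. Let $\beta'$ be given by Theorem \ref{thm:abhs}, and take $C_0=2d/\beta'$.

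Consider an instance of Subset Sum. We may assume that its $N$ items are at most $T$. Let $L$ be the least integer with $T<2^{dL}$.

If $N>C_0L$, then $T<2^{\beta'N/2}$. Bellman's $\widetilde O(NT)$ algorithm then takes time $O(2^{\beta'N})$.

If $N\le C_0L$, let $A_i$ and $(t_0,\dots,t_{d-1})$ be the vectors of digits of the items and of $T$ in base $2^L$. A subset has sum $T$ if and only if, for some carries $r_1,\dots,r_{d-1}\in\{0,\dots,N\}$ with $r_0=r_d=0$, its vectors $A_i$ add up to
\[
B=(t_j+2^Lr_{j+1}-r_j)_{0\le j<d}.
\]
For given carries, this is $(\mathcal P_S)$ with $\alpha_i=2^{-L}A_i$ and $\gamma=2^{-L}(2B-\sum A_i)$. Carries for which $|\gamma|_\infty>N$ can be discarded. Trying the at most $(N+1)^{d-1}$ remaining choices takes time $O(T^{1-\beta})$.

In both cases the time is $O(T^{1-\beta}2^{\beta'N})$, which contradicts Theorem \ref{thm:abhs}.
\end{proof}

\begin{remark}
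Some complexity hypothesis is needed for the lower bounds. A nondeterministic machine can guess a control one Euler step at a time, in space polynomial in $\ell$ and $\log(1/\eps)$. By Savitch's theorem, both exponents would vanish if P were equal to PSPACE. On the other hand, Proposition \ref{prop:gap} with $d=1$ and $L\ge N$ shows that both problems are NP-hard for $n=4$ and $m=1$ when $\eps$ is written in binary.
\end{remark}

\subsection{Consequence for the hybrid model}

Let $f_h$ be the piecewise affine interpolant of the right side of (\ref{sys}) on the state--control mesh of step $h$ used in \cite{DR}. Let $V_h$ and $\C_h$ be the value function and the controllable domain of $\dot X=f_h(X,u)$, for the horizon $1$.

\begin{corollary}
Assume SETH, and let $n\ge4$ and $0<\theta\le2$. If an algorithm computes $V_h(X_0)$ within $O(h^\theta)$ in time $\ell^{O(1)}h^{-\omega}$, for all normalized data and all small $h$, then $\omega\ge\theta(n-3)/2$. If it does so for $\dist(X_0,\C_h)$, then $\omega\ge\theta(n-3)$.
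\end{corollary}

\begin{proof}
Second derivatives are uniformly bounded, so the interpolation error is $O(h^2)$ on the region concerned. By Gronwall's lemma, $|V_h(X_0)-V(X_0)|$ and the Hausdorff distance between $\C_h$ and $\C$ are $O(h^2)$. Apply Theorem \ref{thm:main} with $\eps$ comparable to $h^\theta$.
\end{proof}

A bounded region contains about $h^{-n}$ modes of the hybrid automaton. Under SETH, computing the optimal cost to the accuracy $h^2$ of the model takes time at least $h^{-(n-3)+o(1)}$ in the worst case, however the cells are explored. For the controllable domain, a bounded amount of work per mode cannot guarantee an order above $n/(n-3)$. The first order accuracy sought in \cite{DR} for the convex approximation is thus asymptotically the most that such a method can guarantee.

\section{Conclusion}

For smooth control-affine problems with few inputs and a bounded horizon, a global compromise between dynamic programming and shooting exists. It stores one state, one costate and one cost at each vertex of a mesh, and it converges with order close to two in the uniform norm. To leading order it halves the exponent of first order mesh methods. Under SETH, no algorithm improves on this leading order for uniformly analytic data, and the distance to the controllable domain has asymptotically twice the exponent of the optimal cost.

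Three questions remain open. The bounds differ by a term $O(n/\log n)$, which comes from the size of the library. They do not determine the exponents when $m$ is comparable to $n$, or when the dynamics are not affine in the control. Finally, they concern the worst case, and typical problems may be much easier.

\appendix

\section{Proof that the oscillating coefficients have lifts of small norm}\label{app}

We prove Lemma \ref{lem:lift}. The recurrence $T_{j+1}=2sT_j-T_{j-1}$ gives $\|T_j\|\le9^j$.

\paragraph{First step: a polynomial of degree less than $K^2$.}
On the real line $|F^{(j)}|\le7N^2(N\pi)^j$. The Taylor polynomial of $F$ of degree $K^2-1$ therefore has error at most $7N^2(eN\pi/K^2)^{K^2}$ on $[-1,1]$. This is less than $2^{-6L}$, since $K^2\ge L^{1.2}$ and $N\le C_0L$.

The numbers $\rho_j$ and $w_j$ are given by explicit trigonometric formulas, so the Taylor coefficients can be computed to $7L$ binary places in polynomial time. We obtain a rational polynomial $F_0$ of degree less than $K^2$, with $|F_0-F|\le2^{-5L}$ on $[-1,1]$. Its Chebyshev coefficients are rational and bounded by $2\max_{[-1,1]}|F_0|=O(N^2)$.

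\paragraph{Second step: expansion in base $T_K$.}
For $i\ge1$ and $0<j<K$ we have
\[
T_{iK}=T_i\circ T_K,\qquad
T_{iK+j}=2\,T_j\cdot(T_i\circ T_K)-T_{(i-1)K+(K-j)} .
\]
By induction on $i$, each Chebyshev polynomial of degree less than $K^2$ is a combination of at most $K$ products $T_j\cdot(T_i\circ T_K)$ with $i,j<K$, with coefficients of modulus at most $2$. Hence
\[
F_0(s)=P(s,T_K(s)),
\]
where $P$ is a rational polynomial of degree less than $K$ in each variable and $\|P\|\le2^{O(K)}$.

\paragraph{Third step: flattening along the graph of $T_K$.}
Put $P_j=\partial_y^jP/j!$, so that $\|P_j\|\le2^K\|P\|$. Taylor's formula in $y$ gives the identity
\[
F_0(s)=\sum_{j=0}^{K-1}P_j(s,y)\,\big(T_K(s)-y\big)^j .
\]
Let $r=\lceil L^{0.2}\rceil$, and let $\widetilde F$ be the sum of the terms with $j<r$. It has degree less than $K$ in $y$, it is computed in polynomial time, and
\[
\|\widetilde F\|\le2^{O(rK)}=2^{O(L^{0.8})}.
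\]
If $|s|\le1$ and $|y-T_K(s)|\le3\kappa$, the omitted terms add up to at most
\[
2^{O(K)}(3\kappa)^r\le2^{-L^{1.1}+O(L^{0.6})}\le2^{-5L}.
\]
Together with the first step, this gives $|\widetilde F-F|\le2^{-4L}$. \hfill$\Box$

\end{document}
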